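# Least-Cost Influence Maximization on Tree-Like Networks with Dense Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-cost influence problem (LCIP) asks for the cheapest tailored incentives that make a given fraction of a social network adopt a product. With equal influence and full adoption it is easy on trees, whereas on arbitrary graphs it is hard to approximate within any polylogarithmic factor. We study networks that are given as a graph of constant treewidth overlaid with a constant number of *channels*. A channel is an aggregate that everyone may observe, such as total sales or the number of adopters in a clique. For any penetration rate, any monotone response to influence, and polynomially bounded integer tie and channel weights, we give (i) a deterministic polynomial-time $O(\log^3 n)$-approximation and (ii) a quasi-polynomial-time $O(\log^2 n)$-approximation. We show that (iii) the exponent 2 is optimal unless NP has quasi-polynomial Las Vegas algorithms, even for equal influence on a graph of treewidth two plus one clique. Finally, (iv) for the linear LCIP with an influence matrix of any rank $r$, we obtain an $O(r\log n)$-approximation in expected polynomial time.

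**Keywords:** social networks • influence maximization • approximation algorithms • treewidth • strong formulation • greedy algorithm

## 1. Introduction

A firm that launches a product can pay people to adopt it, and every adopter lowers the price of persuading others. Günneç et al. (2020) study how to spend as little as possible in this setting. They solve the problem on trees when influence is equal and everyone must adopt. One of their reasons for considering trees is the finding of Adcock et al. (2013) that large social networks have tree-like structure.

Social networks also contain large dense groups, and people react to sales figures as well as to their friends. Either effect puts the network beyond the reach of tree methods. Laying a single clique over a tree can raise its treewidth to order $n$. It also couples distant branches: whether a coupon works in one branch depends on how far adoption has already spread in all the others.

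We ask whether tree-like structure still helps in the presence of such effects, and we show that it does. With a constant number of them, the problem can be approximated within a polylogarithmic factor. We also determine the best exponent attainable in quasi-polynomial time.

### 1.1. Problem Definition

Let $V=\{1,\dots,n\}$ with $n\ge2$. In the LCIP, node $i$ has a threshold $b_i$ and receives influence $d_{ij}$ from each active node $j$. These data are nonnegative integers. All nodes start inactive, and we choose payments $p_i\ge0$. When the active set is $A$, an inactive node $i$ becomes active if $p_i+\sum_{j\in A}d_{ij}\ge b_i$. Given a penetration rate $\alpha\in(0,1]$, a payment vector is *feasible* if at least $m=\lceil\alpha n\rceil$ nodes eventually become active. We minimize $\sum_i p_i$ and write OPT for the minimum. *Equal influence* on a graph means that $d_{ij}=d_i$ for the neighbors $j$ of $i$ and $d_{ij}=0$ otherwise.

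The *LCIP with channels* separates two sources of influence.

- **Local ties** form a graph $H=(V,E)$ of treewidth at most $w$, in which $a(i)$ is the set of neighbors of $i$. Node $i$ observes $s_i(A)=\sum_{j\in A\cap a(i)}e_{ij}$. The weights $e_{ij}$ and $e_{ji}$ may differ.
- **Channels** $k=1,\dots,r$ have levels $z_k(A)=\sum_{j\in A}c_{jk}$, which all nodes observe.

The weights $e_{ij}$ and $c_{jk}$ are part of the input and lie in $\{0,\dots,U\}$. We take $w,r,U\ge1$ and put $N=nU$. Each node has a *price function* $\varphi_i(s,z)$, which takes nonnegative integer values, is nonincreasing in every argument, and can be evaluated in polynomial time. An inactive node $i$ becomes active if
$$p_i\ge\varphi_i\big(s_i(A),z(A)\big).\tag{1}$$
Feasibility and the objective are as before. Prices may be exponentially large. Because they are integers, so is OPT.

The model covers the following cases.

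1. **Equal influence on a graph of treewidth $w$ overlaid with $q$ given cliques.** Classify the nodes by the cliques that contain them, and let one channel count the active nodes of each class. Delete from $H$ the edges that lie inside a clique. Let $\varphi_i=(b_i-d_i(s+\sum_k z_k))^+$, where the sum is over the classes that share a clique with $i$. Here $U=1$ and $r<2^q$.
2. **Sparse plus low-rank influence.** If $d_{ij}=e_{ij}+\sum_k a_{ik}c_{jk}$ with integers $a_{ik}\ge0$, let $\varphi_i=(b_i-s-\sum_k a_{ik}z_k)^+$.
3. **Nonlinear influence.** For example, price functions that drop from a fixed value to zero give weighted target set selection.

Call a set *closed* if no node outside it satisfies the activation rule. By monotonicity, the final active set is the smallest closed set. We use this fact throughout.

### 1.2. Related Literature

Chen (2009) proved that target set selection cannot be approximated within $O(2^{\log^{1-\epsilon}n})$ unless NP has quasi-polynomial algorithms. Günneç et al. (2020) proved the same for the LCIP. For unit influence and full adoption, Feige and Kogan (2019) gave an $O(n)$-approximation in general and an $\tilde O(\sqrt n)$-approximation under majority thresholds. Fischetti et al. (2018) developed exact methods for partial adoption and nonlinear influence. Como et al. (2026) list approximation algorithms for the LCIP as a direction for further research.

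The closest positive results treat sparse and dense networks separately. For unit influence and full adoption, Cordasco et al. (2015) solved trees and complete graphs, and Ehard and Rautenbach (2018) solved graphs of bounded treewidth, following Ben-Zwi et al. (2011). Algorithms for target set selection on graphs of bounded clique-width assume bounded latency (Cicalese et al. 2013) or bounded thresholds (Hartmann 2017). We know of no earlier polylogarithmic guarantee with arbitrary thresholds, even for a tree plus one clique.

We use several existing techniques. The rounding in Section 3.2 is a variant of that of Garg et al. (2000). It was applied to unfolded dynamic programs by Chalermsook et al. (2017), Dinitz et al. (2023), and Bamas et al. (2025). Keeping the unfolding polynomial by using decreasing budgets follows work on planar Steiner problems (Friggstad and Mousavi 2023, Chekuri et al. 2024). Multiplying residuals to express a disjunction appears in Guillory and Bilmes (2011). Section 3.5 combines knapsack cover inequalities (Carr et al. 2000) with an $\epsilon$-net argument (Haussler and Welzl 1987), in the spirit of Bansal and Pruhs (2014).

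### 1.3. Our Contributions

In Section 2, we show that one clique makes the LCIP on graphs of treewidth two as hard to approximate as the group Steiner problem on trees.

Section 3 contains our main results. For fixed $w$ and $r$, we achieve a ratio of $O(wr^2\log^2n\log N)$ in time polynomial in $N$ and the input length. We achieve $O(r^2\log n\log N)$ when a factor $N^{O(\log n)}$ in time is allowed. Both algorithms meet the penetration rate in full.

The main difficulty is that we do not know the order in which the channels should grow, and there are exponentially many orders. Our algorithm never guesses the order. It weighs the channel levels at which diffusion could stall and uncrosses them into a single increasing sequence, losing only a factor $r+1$. Along that sequence, every budget determines an earliest time at which a given node can be activated. This yields a linear program of polynomial size.

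Section 3.5 treats the linear LCIP when the whole influence matrix has rank $r$. There the running time is polynomial even when $r$ grows with $n$.

## 2. Problem Complexity

Table 1 collects the bounds. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}(n)})$.

**Table 1.** Summary of Approximability Results

| Network | Running time | Ratio achieved | Ratio excluded |
|---|---|---|---|
| Fixed $w\ge2$, fixed $r$, $U=n^{O(1)}$ | Polynomial | $O(\log^3n)$ | $\log^{2-\epsilon}n$ |
| Fixed $w\ge2$, fixed $r$, $U=n^{O(1)}$ | Quasi-polynomial | $O(\log^2n)$ | $\log^{2-\epsilon}n$ |
| Influence matrix of rank $r$ | Expected polynomial | $O(r\log n)$ | |

In the *group Steiner problem on trees*, we are given a tree with root $o$, nonnegative integer edge lengths, and nonempty node sets $g_1,\dots,g_K$. We seek a shortest subtree that contains $o$ and meets every $g_k$. Halperin and Krauthgamer (2003) proved that, for every fixed $\epsilon>0$, instances of size $n$ cannot be approximated within $\log^{2-\epsilon}n$ unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}(n)})$. Their proof is a quasi-polynomial reduction, so it applies to quasi-polynomial algorithms as well.

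**Theorem 1.** *Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}(n)})$, no quasi-polynomial algorithm approximates the LCIP within $\log^{2-\epsilon}n$, for any fixed $\epsilon>0$. This holds for $\alpha=1$ and equal influence on a graph given as the union of one clique and a graph of treewidth two.*

**Proof.** Take a group Steiner instance. Let $\ell_v$ be the length of the edge from $v$ to its parent, with $\ell_o=0$. Put
$$M=1+\sum_v\ell_v,\qquad Q_k=\sum_{k'<k}|g_{k'}|,\qquad Q=Q_{K+1}.$$
All influence factors equal $M$. We build the graph as follows.

- Keep the tree. The root has threshold $0$, and every other tree node $v$ has threshold $M+\ell_v$.
- For each $k$ and each $v\in g_k$, add two *relays* $v'_k$ and $v''_k$ that form a triangle with $v$. Their thresholds are $M$ and $2M$, respectively. Attach to $v''_k$ a *counter* with threshold $(Q_k+1)M$.
- Attach to each tree node $v$ a node $\bar v$ with threshold $(Q+1)M$.

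So far the graph is a cactus, and it has treewidth two. Now join all counters and all nodes $\bar v$ into one clique.

Consider a payment vector $p$ of total cost less than $M$. Let $S$ be the set of tree nodes $v$ such that $p_u\ge\ell_u$ for every $u$ on the path from $o$ to $v$. Then $S$ is a rooted subtree of length at most $\sum_ip_i$. We show that $p$ is feasible if and only if $S$ meets every group.

Suppose that $S$ meets every group. The nodes of $S$ and their relays become active. Once the $Q_k$ counters of the groups before $g_k$ are active, the group-$k$ counter of a node in $S\cap g_k$ becomes active. This activates the other counters of group $k$. By induction, all $Q$ counters become active. Next $\bar o$ becomes active, and then every $\bar v$. A tree node with an active parent now receives influence at least $2M>M+\ell_v$. Hence all tree nodes, and then all relays, become active.

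Suppose instead that $S$ misses $g_k$. Let $Z$ consist of $S$, the relays of the nodes in $S$, and the counters of the groups before $g_k$. We check that $Z$ is closed, recalling that every payment is below $M$.

- A tree node $v\notin S$ has no neighbor in $Z$ except possibly its parent. If its parent is in $Z$, then $p_v<\ell_v$.
- For $v\notin S$, each first relay has no neighbor in $Z$, and each second relay has at most one.
- A counter of group $k$ has exactly $Q_k$ neighbors in $Z$.
- A counter of a later group, or a node $\bar v$, has at most $Q_k+1\le Q_{k+1}$ neighbors in $Z$ and needs at least $Q_{k+1}+1$.

Thus $Z$ is closed and $p$ is infeasible.

It follows that paying $\ell_v$ to the nodes of a group Steiner tree is feasible. Conversely, every feasible $p$ yields a group Steiner tree of length at most $\sum_ip_i$: take $S$ if this sum is below $M$, and the whole tree otherwise. The construction has polynomial size, so the hardness carries over. □

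## 3. LCIP with Channels

### 3.1. Greedy Algorithm

Add a channel $0$ with $c_{j0}=1$ for all $j$. It counts the active nodes, and the price functions ignore it. Let
$$Y=\{m-1\}\times\{0,\dots,N\}^r.$$
For $y\in Y$, the process *frozen at $y$* uses rule (1) with $z(A)$ replaced by the constant $y$. Let $A(p,y)$ be its final active set. This set is nondecreasing in both $p$ and $y$. We call $y$ a *trap* for $p$ if $z(A(p,y))\le y$ in all $r+1$ coordinates.

**Claim 1.** *A payment vector is feasible if and only if it has no trap.*

**Proof.** If $y$ is a trap, then $A(p,y)$ is closed for the true process and has at most $m-1$ nodes. Conversely, suppose that the true process ends at $A$ with $|A|<m$. Put $y=(m-1,z_1(A),\dots,z_r(A))$. Then $A$ is closed for the process frozen at $y$. Hence $A(p,y)\subseteq A$, and $y$ is a trap. □

The greedy algorithm raises payments until no trap remains. It measures progress by the slacks, weights, and potential
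$$\sigma_k(p,y)=\big(y_k+1-z_k(A(p,y))\big)^+,\qquad \mu(p,y)=\prod_{k=0}^r\sigma_k(p,y),\qquad \Psi(p)=\sum_{y\in Y}\mu(p,y).$$
All of these are integers that are nonincreasing in $p$. The weight $\mu(p,y)$ is positive exactly when $y$ is a trap, so $p$ is feasible exactly when $\Psi(p)=0$. Also, $\Psi(0)\le(N+1)^{2r+1}$.

Two traps need not be comparable. Algorithm 1 replaces the traps by a chain.

**Algorithm 1** (Uncross)

1. Give each trap $y$ of $p$ the residual weight $\mu(p,y)$.
2. For $t=1,2,\dots$, while some residual weight is positive:
   - For each $k=0,\dots,r$, let $y^{tk}$ be a trap of positive residual weight with the smallest $k$th coordinate. Put $\gamma^t_k=y^{tk}_k$.
   - For each $k$, subtract $\lambda_t$ from the residual weight of $y^{tk}$. Here $\lambda_t$ is the largest number for which all residual weights remain nonnegative after the $r+1$ subtractions.

Each step exhausts a trap, so the number $T$ of steps is at most $|Y|$. Each step multiplies a common denominator of the weights by at most $r+1$, so all numbers have length polynomial in $|Y|$. The vector $\gamma^t\in Y$ is the coordinatewise minimum of a shrinking set of traps. Therefore
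$$\gamma^1\le\dots\le\gamma^T,\qquad\gamma^t\le y^{tk},\qquad\sum_{(t,k):\,y^{tk}=y}\lambda_t=\mu(p,y),\qquad\sum_t\lambda_t=\frac{\Psi(p)}{r+1}.\tag{2}$$

We regard $t$ as a time. A *schedule* consists of a payment vector $q$ and times $\tau_j\in\{1,\dots,T,\infty\}$ such that $j\in A(q,\gamma^{\tau_j})$ whenever $\tau_j$ is finite. Define
$$\omega_{tk}(j)=\begin{cases}c_{jk}/\sigma_k(p,y^{tk})&\text{if }j\notin A(p,y^{tk}),\\0&\text{otherwise,}\end{cases}$$
and
$$g_{tk}(\tau)=\min\Big\{1,\sum_{j:\,\tau_j\le t}\omega_{tk}(j)\Big\},\qquad\mathrm{gain}(\tau)=\sum_{t,k}\lambda_tg_{tk}(\tau).$$
Making times earlier cannot lower the gain. Fix an optimal solution $p^*$ and put $\tau^*_j=\min\{t:j\in A(p^*,\gamma^t)\}$, with $\min\emptyset=\infty$. We write $p\vee q$ for the coordinatewise maximum.

**Claim 2.** *(a) Every schedule $(q,\tau)$ satisfies $\Psi(p\vee q)\le\Psi(p)-\mathrm{gain}(\tau)$. (b) We have $\mathrm{gain}(\tau^*)\ge\Psi(p)/(r+1)$.*

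**Proof.** (a) Let $y=y^{tk}$. Because $\gamma^t\le y$, the set $A(p\vee q,y)$ contains $A(p,y)$ and every node with $\tau_j\le t$. So the $k$th slack of $y$ is multiplied by at most $1-g_{tk}(\tau)$, and no other slack increases. No new traps arise. By (2),
$$\Psi(p\vee q)=\sum_{t,k}\lambda_t\frac{\mu(p\vee q,y^{tk})}{\mu(p,y^{tk})}\le\sum_{t,k}\lambda_t\big(1-g_{tk}(\tau)\big)=\Psi(p)-\mathrm{gain}(\tau).$$

(b) Fix $t$. By Claim 1, $\gamma^t$ is not a trap for $p^*$. So some $k$ satisfies
$$z_k(A(p^*,\gamma^t))\ge\gamma^t_k+1=y^{tk}_k+1.$$
The nodes of $A(p^*,\gamma^t)\setminus A(p,y^{tk})$ then contribute at least $\sigma_k(p,y^{tk})$ to channel $k$. Hence $g_{tk}(\tau^*)=1$. Summing over $t$ gives $\mathrm{gain}(\tau^*)\ge\sum_t\lambda_t$. □

It remains to find a cheap schedule with a large gain.

### 3.2. Linear Programming Formulation

For fixed $w$, one can compute in polynomial time a rooted binary tree decomposition of $H$ with at most $h=O(\log n)$ levels and bags of size at most $\kappa=3w+3$ (Bodlaender 1996, Bodlaender and Hagerup 1998). We take $h\ge2$ and call the vertices of the decomposition tree *positions*. For a position $u$, we use the following notation.

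- $W_u$ is its bag.
- $X_u$ is the set of nodes whose highest bag is $W_u$.
- $V_u$ is the union of the sets $X_{u'}$ over the subtree rooted at $u$.
- $\partial_u=W_u\setminus X_u$.

The sets $X_u$ partition $V$. Each node of $\partial_u$ belongs to $X_{u'}$ for a proper ancestor $u'$ of $u$. All neighbors of $V_u$ lie in $V_u\cup\partial_u$.

An *option system* offers a finite set of options at each position. This set may depend on the options chosen at the ancestors. A *history* of $u$ is a permitted sequence of options along the path from the root to $u$. Each history $\eta$ of $u$ has a nonnegative cost and assigns times to the nodes of $X_u$. A *selection* chooses one history at each position, always extending the history chosen at the parent. Its cost is the total cost of these histories. We require that every selection yield a schedule with the assigned times, whose total payment is at most the cost of the selection.

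Write $\eta\preceq\eta'$ if $\eta$ is a prefix of $\eta'$, allowing equality. Let $\omega_{tk}(\eta)$ be the sum of $\omega_{tk}(j)$ over the nodes $j\in X_u$ to which $\eta$ assigns a time of at most $t$. For a cost limit $C>0$, consider the following formulation.

$$\textbf{LP1:}\qquad\max\ \sum_{t,k}\lambda_t\sum_\eta f^{tk}_\eta\tag{3}$$
subject to $x,f\ge0$ and
$$\sum_{\eta\text{ a history of the root}}x_\eta=1,\tag{4}$$
$$\sum_{\eta'\succeq\eta,\ \eta'\text{ a history of }u'}x_{\eta'}=x_\eta\qquad\text{for each history }\eta\text{ of }u\text{ and each child }u'\text{ of }u,\tag{5}$$
$$\sum_\eta\mathrm{cost}(\eta)\,x_\eta\le C,\tag{6}$$
$$f^{tk}_\eta\le\omega_{tk}(\eta)\,x_\eta\qquad\text{for all }\eta,t,k,\tag{7}$$
$$\sum_{\eta'\succeq\eta}f^{tk}_{\eta'}\le x_\eta\qquad\text{for all }\eta,t,k.\tag{8}$$

Here $x_\eta$ indicates that $\eta$ is chosen, and $f^{tk}_\eta$ is its contribution to $g_{tk}$. Constraint set (8) says that the extensions of a chosen history contribute at most one unit in total.

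**Claim 3.** *(a) If a selection costs at most $C$, then LP1 is feasible and its value $F$ is at least the gain of that selection. (b) If LP1 is feasible, we can find, in time polynomial in its size, a selection with*
$$\mathrm{gain}\ge\frac F{2h}\Big(1+\frac{\mathrm{cost}}C\Big).$$

**Proof.** (a) Let $x$ be the indicator vector of the selection, and put
$$f^{tk}_\eta=\frac{\omega_{tk}(\eta)x_\eta}{\max\{1,\sum_{\eta'}\omega_{tk}(\eta')x_{\eta'}\}}.$$
This solution is feasible, and $\sum_\eta f^{tk}_\eta=g_{tk}$.

(b) Take an optimal solution and discard the histories with $x_\eta=0$. Choose the root history according to $x$. Given a chosen history $\eta$, choose its extension $\eta'$ at each child independently, with probability $x_{\eta'}/x_\eta$. Then each $\eta$ is chosen with probability $x_\eta$, and the expected cost is at most $C$.

Fix $(t,k)$, and abbreviate $f^{tk}_\eta$ to $f_\eta$. Let $R_{tk}$ be the sum of $f_\eta/x_\eta$ over the chosen histories. Then $\mathbb E R_{tk}=\sum_\eta f_\eta$, and (7) gives $g_{tk}\ge\min\{1,R_{tk}\}$.

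Suppose that $\eta$ and $\eta'$ can be chosen together. Their longest common prefix $\zeta$ is then a history of the lowest common ancestor of their positions, and both are chosen with probability $x_\eta x_{\eta'}/x_\zeta$. A history has at most $h$ nonempty prefixes, so (8) gives
$$\mathbb E R_{tk}^2\le\sum_\eta f_\eta\sum_{\zeta\preceq\eta}\frac1{x_\zeta}\sum_{\eta'\succeq\zeta}f_{\eta'}\le h\sum_\eta f_\eta.$$

Because $h\ge2$, we have $\min\{1,R\}\ge2R/h-R^2/h^2$ for all $R\ge0$. Thus the gain is always at least
$$\Phi=\sum_{t,k}\lambda_t\big(2R_{tk}/h-R_{tk}^2/h^2\big),$$
and $\mathbb E\Phi\ge F/h$. Consequently,
$$\mathbb E\Big[\Phi-\frac{F}{2hC}\,\mathrm{cost}\Big]\ge\frac F{2h}.$$
The expression in brackets is quadratic in the indicators of the histories. After some options have been fixed from the top down, the conditional probability of any one or two histories is zero or a product of the sampling probabilities. We can therefore fix the options one at a time without lowering the conditional expectation. The resulting selection satisfies (b). □

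We will construct option systems that depend on the chain and on an estimate $B$ of OPT. A construction has *overhead* $\nu$ if, whenever $B\ge\mathrm{OPT}$, it admits a selection of cost at most $\nu B$ whose times satisfy $\tau\le\tau^*$.

**Algorithm 2** (Greedy Algorithm for the LCIP with Channels)

1. Set $B=1$.
2. Set $p=0$.
3. While $\Psi(p)>0$:
   - Run Algorithm 1, build the option system, and solve LP1 with $C=\nu B$.
   - If LP1 is infeasible or $F<\Psi(p)/(r+1)$, double $B$ and go to Step 2.
   - Obtain a schedule $(q,\tau)$ from Claim 3(b), and replace $p$ by $p\vee q$.
4. Return $p$.

**Claim 4.** *With a construction of overhead $\nu$, Algorithm 2 returns a feasible solution of cost $O(\nu r^2h\log N)\,\mathrm{OPT}$. It performs $O(r^2h\log N)$ iterations for each of $O(\log(2+\mathrm{OPT}))$ values of $B$.*

**Proof.** If $\mathrm{OPT}=0$, the algorithm returns $p=0$. Otherwise, Claims 2(b) and 3(a) show that $B$ is never doubled once $B\ge\mathrm{OPT}$. So $B<2\,\mathrm{OPT}$ throughout.

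Fix $B$. Consider an iteration that uses a selection of cost $c$ and lowers the potential from $\Psi$ to $\Psi'$. Claims 2(a) and 3(b) give
$$1+\frac cC\le2h(r+1)\,\frac{\Psi-\Psi'}\Psi.$$
The potential is an integer, so $(\Psi-\Psi')/\Psi\le\sum_{i=\Psi'+1}^{\Psi}1/i$. Summing over the iterations,
$$\sum\Big(1+\frac cC\Big)\le2h(r+1)\big(1+(2r+1)\ln(N+1)\big).$$
This bounds both the number of iterations and the total payment. The output is feasible by Claim 1. □

### 3.3. Dynamic Programming Algorithm

Our first option system has overhead one. It adapts the usual dynamic program for bounded treewidth (Ben-Zwi et al. 2011, Ehard and Rautenbach 2018) to the chain.

Give each node a *stamp* $\pi_j\in\{1,\dots,nT,\infty\}$ and the time $\tau_j=\lceil\pi_j/n\rceil$. A node with an infinite stamp has *charge* zero. Any other node has charge
$$\varphi_j\Big(\sum_{i\in a(j):\,\pi_i<\pi_j}e_{ji},\ \gamma^{\tau_j}\Big).$$

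**Claim 5.** *(a) For any stamps, the charges and times form a schedule. (b) For any payment vector $q$, there are stamps whose charges are at most $q$ and whose times are $\tau_j=\min\{t:j\in A(q,\gamma^t)\}$.*

**Proof.** (a) Pay the charges and use induction on the stamps. Every neighbor of $j$ with a smaller stamp has a time of at most $\tau_j$, so it becomes active in the process frozen at $\gamma^{\tau_j}$. The charge of $j$ then suffices to activate $j$.

(b) List the nodes with $\tau_j=t$ in the order in which the process frozen at $\gamma^t$ activates them. Give them the stamps $(t-1)n+1,(t-1)n+2,\dots$. Every node that this process activates before $j$ has a smaller stamp than $j$. So the charge of $j$ is at most $q_j$. □

Assign each edge of $H$ to one position whose bag contains both of its ends. An option at $u$ specifies two things:

- stamps for the nodes of $W_u$;
- a *promise* in $\{0,\dots,N\}$ for each child $u'$ and each node $j\in W_u\cap W_{u'}$.

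The *subtotal* of $j\in W_u$ is the sum of its promises, plus the sum of $e_{ji}$ over the edges $\{i,j\}$ assigned to $u$ with $\pi_i<\pi_j$. We discard options with a subtotal above $N$. An option at a child $u'$ is permitted if, on $W_u\cap W_{u'}$, its stamps agree with those chosen at $u$ and its subtotals equal the promises made for $u'$. The option at $u$ assigns to $X_u$ the times given by its stamps. Its cost is the total charge of $X_u$, computed with the subtotals as first arguments.

In a selection, each node has a single stamp, because the bags containing it form a subtree. By induction from the leaves, the subtotal of $j$ at $u$ is the weight that $j$ receives from neighbors with smaller stamps along edges assigned to the subtree of $u$. For $j\in X_u$, this subtree contains all edges at $j$. Thus selections correspond exactly to stamp vectors, and their costs are the total charges. By Claim 5, this is an option system with overhead one.

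**Theorem 2.** *For fixed $w$ and $r$, the LCIP with channels has a deterministic $O(r^2\log n\log N)$-approximation algorithm. Its running time is $N^{O(wr\log n)}$ times a polynomial in the input length.*

**Proof.** A position has at most $(nT+1)^\kappa(N+1)^{2\kappa}=N^{O(wr)}$ options. There are fewer than $2^h$ positions, so there are $N^{O(wrh)}$ histories. Apply Claim 4 with $\nu=1$. □

The same options solve a subproblem that we need next. Given a position $u$, a time $t$, and a set $I\subseteq\partial_u$, the *local process* is frozen at $\gamma^t$ and updates only the nodes of $V_u$. The nodes of $I$ are active from the start, and all other nodes outside $V_u$ remain inactive. For $v\in X_u$, let $\mathrm{price}(v,t,I)$ be the least total payment to $V_u$ for which the local process activates $v$.

**Claim 6.** *The value $\mathrm{price}(v,t,I)$, and a payment vector attaining it, can be computed in time $N^{O(w)}$ times a polynomial in the input length.*

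**Proof.** Use the options above on the subtree of $u$, with the one-element chain $\gamma^t$. Fix the stamp $0$ on $I$ and the stamp $\infty$ on $\partial_u\setminus I$, and require a finite stamp on $v$. Only the nodes of $V_u$ are charged. By the proof of Claim 5, the least cost of a selection is $\mathrm{price}(v,t,I)$. Each position now has $N^{O(w)}$ options, and whether an option is permitted depends only on the option at the parent. A bottom-up pass finds a cheapest selection. □

### 3.4. Polynomial Algorithm

To obtain polynomially many histories, we let an option specify only a budget and derive the times from it.

An option at $u$ is a number $\beta_u\in\{B,B/2,\dots,B/2^h\}$ that does not exceed the option at the parent. Its cost is $\kappa\beta_u$. Along a history, times are assigned from the top down. When we reach $u$, the nodes of $\partial_u$ already have times, and we put $I_t=\{j\in\partial_u:\tau_j\le t\}$. For each $v\in X_u$, we set
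$$\tau_v=\min\{t:\mathrm{price}(v,t,I_t)\le\beta_u\}.\tag{9}$$
If $\tau_v$ is finite, we buy a payment vector that attains $\mathrm{price}(v,\tau_v,I_{\tau_v})$. For a selection, let $q$ be the coordinatewise maximum of all vectors bought.

**Claim 7.** *This is an option system with at most $8^h$ histories and overhead $\kappa(2h+1)$.*

**Proof.** We buy at most $\kappa$ vectors at $u$, each costing at most $\beta_u$. So the total payment is at most the cost of the selection.

We show from the top down that $(q,\tau)$ is a schedule. Let $v\in X_u$ have $\tau_v=t<\infty$. By induction, $I_t\subseteq A(q,\gamma^t)$. The set $A(q,\gamma^t)$ is closed for the frozen process, and $q$ dominates the vector bought for $v$. So this set contains every node that the local process activates with that vector, including $v$.

A history is a nonincreasing sequence of at most $h$ terms chosen from $h+1$ values. Each position therefore has at most $\binom{2h}h\le4^h$ histories, and there are fewer than $2^h$ positions.

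Now let $B\ge\mathrm{OPT}$. Let $\beta_u$ be the smallest value in $\{B,\dots,B/2^h\}$ that is at least $p^*(V_u)=\sum_{j\in V_u}p^*_j$. These budgets are nonincreasing from the root, so they form a selection. The sets $V_u$ on any one level are disjoint. Hence
$$\sum_u\beta_u\le\sum_u\big(2p^*(V_u)+B/2^h\big)\le(2h+1)B.$$

It remains to show $\tau\le\tau^*$, again from the top down. Let $v\in X_u$ have $\tau^*_v=t<\infty$. By induction, $I_t\supseteq A(p^*,\gamma^t)\cap\partial_u$. All neighbors of $V_u$ lie in $V_u\cup\partial_u$. Following the activation order of the frozen process, we see that the local process with payments $p^*$ activates all of $A(p^*,\gamma^t)\cap V_u$. Thus $\mathrm{price}(v,t,I_t)\le p^*(V_u)\le\beta_u$, and (9) gives $\tau_v\le t$. □

**Theorem 3.** *For fixed $w$ and $r$, the LCIP with channels has a deterministic $O(wr^2\log^2n\log N)$-approximation algorithm whose running time is polynomial in $N$ and the input length.*

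**Proof.** There are $8^h=n^{O(1)}$ histories and $T\le(N+1)^r$ times. By Claim 6, LP1 can be built in the stated time. Apply Claim 4 with $\nu=\kappa(2h+1)=O(w\log n)$. □

**Corollary 1.** *Consider the LCIP with equal influence on a graph given as the union of a graph of constant treewidth and a constant number of cliques. For arbitrary $b_i$, $d_i$, and $\alpha$, it can be approximated within $O(\log^3n)$ in polynomial time and within $O(\log^2n)$ in quasi-polynomial time.*

**Proof.** This is the first case in Section 1.1, where $N=n$. Apply Theorems 2 and 3. □

### 3.5. Influence Matrices of Low Rank

The preceding algorithms enumerate $Y$, so they need $r$ to be small. We now avoid this enumeration for the linear LCIP whose whole influence matrix $D=(d_{ij})$ has rank $r\ge1$. The entries may be encoded in binary, and no nonnegative factorization is needed. The diagonal does not affect diffusion, so the input may use any nonnegative integers there.

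We use the following form of a sensitivity bound familiar from work on coresets (compare Langberg and Schulman 2010).

**Claim 8.** *If a nonnegative matrix has rank at most $\rho$ and row sums at most one, then its column maxima sum to at most $\rho$.*

**Proof.** Form the square matrix whose $j$th row is a row attaining the maximum of column $j$. It is substochastic, so its eigenvalues have modulus at most one. At most $\rho$ of them, counted with multiplicity, are nonzero. Its trace is the sum in question. □

Let $\bar D$ be $D$ with a row of ones appended. Given an estimate $B$, put $L=\lceil\log_2n\rceil$ and restrict payments to the levels $P_l=2^{l-L}B$ for $l=0,\dots,L$. We set $P_{L+1}=\infty$. The variable $x_{jl}$ indicates that $p_j\ge P_l$. We impose
$$1=x_{j0}\ge x_{j1}\ge\dots\ge x_{j,L+1}=0\quad(j\in V),\qquad\sum_j\sum_{l=0}^LP_lx_{jl}\le6B.\tag{10}$$
If $B\ge\mathrm{OPT}$, rounding $p^*$ up to these levels costs at most $3B$, so its indicator vector satisfies (10).

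Now take sets $A\subseteq S\subset V$ with $|S|<m$, and write $\mathbf1_S$ for the indicator vector of $S$. Let $l(j)$ be the least $l$ with $P_l+(D\mathbf1_S)_j\ge b_j$, and put $\delta=\mathbf1+\bar D\mathbf1_{S\setminus A}$. For $j\notin A$, let $\omega_j$ be the smallest number in $\{1,1/2,\dots,2^{-L}\}$ that is at least $\min\{1,\max_i\bar D_{ij}/\delta_i\}$. Consider the inequality
$$\sum_{j\notin A}\omega_jx_{j,l(j)}\ge1.\tag{11}$$

**Claim 9.** *(a) Every feasible payment vector that uses only the levels $P_0,\dots,P_L$ satisfies (11). (b) We have $\sum_{j\in S\setminus A}\omega_j\le2r+3$.*

**Proof.** (a) Let $J=\{j\notin A:p_j\ge P_{l(j)}\}$, and suppose that $\sum_{j\in J}\omega_j<1$. Then $\bar D\mathbf1_J<\delta$ in every row. By integrality, $\bar D\mathbf1_{A\cup J}\le\bar D\mathbf1_S$. A node $j\notin A\cup J$ has $p_j+(D\mathbf1_S)_j<b_j$, so $A\cup J$ is closed. The row of ones gives $|A\cup J|\le|S|<m$, contradicting feasibility.

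(b) Apply Claim 8 to the matrix $(\bar D_{ij}/\delta_i)$ with columns $j\in S\setminus A$. Its column maxima sum to at most $r+1$. Each $\omega_j$ is at most twice the column maximum plus $1/n$. □

**Theorem 4.** *For any $\alpha$, the LCIP with an influence matrix of rank $r\ge1$ can be approximated within $O(r\log n)$ in expected time polynomial in the input length. The polynomial does not depend on $r$.*

**Proof.** First test whether $p=0$ is feasible. Otherwise, try $B=1,2,4,\dots$ as follows. Let $\Lambda=K_0rL$ for a sufficiently large absolute constant $K_0$.

Given $x$ satisfying (10), a *trial* draws the payments independently from the levels, with $\Pr[p_j\ge P_l]=\min\{1,\Lambda x_{jl}\}$. The expected cost is at most $6\Lambda B$. If $p$ is feasible and costs at most $24\Lambda B$, we return it. If $p$ is infeasible, let $S$ be its final active set, and put
$$A=\{j:\Lambda x_{j,l(j)}\ge1\}.\tag{12}$$
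Because $S$ is the final active set, $S=\{j:p_j\ge P_{l(j)}\}$. Hence $A\subseteq S$, and we can test whether $x$ violates (11).

We show that a trial returns a solution or finds a violated inequality with probability at least $1/2$. Fix $x$, and count the inequalities (11) in which $A$ is given by (12). Each depends on $S$ only through $y=\bar D\mathbf1_S$, which lies in a space of dimension at most $r+1$. The signs of $n(L+1)$ affine functions of $y$ determine all the indices $l(j)$, and hence $A$. Given $A$, we have $\delta=\mathbf1+y-\bar D\mathbf1_A$, so the signs of $O(n^2L)$ further affine functions determine all the $\omega_j$. A family of $q$ affine functions in dimension $d$ has $O(q)^d$ sign patterns. There are therefore $n^{O(r)}$ such inequalities.

Consider one of them that $x$ satisfies. The sum
$$\sum_{j\notin A:\ p_j\ge P_{l(j)}}\omega_j$$
is a sum of independent variables in $[0,1]$ with mean at least $\Lambda$. By the Chernoff bound, it is at most $\Lambda/2$ with probability at most $e^{-\Lambda/8}$. For large $K_0$, with probability at least $3/4$, all these sums exceed $\Lambda/2\ge2r+3$.

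For the inequality generated by an infeasible trial, the sum is at most $2r+3$ by Claim 9(b). So on the event above, $x$ violates that inequality. By Markov's inequality, the cost is at most $24\Lambda B$ with probability at least $3/4$. A trial therefore succeeds with probability at least $1/2$.

Run the ellipsoid method on the polytope defined by (10) and all inequalities (11). At each query point, check (10) directly and then repeat trials until one succeeds. The coefficients have polynomial length. So after polynomially many queries, we either return a solution or conclude correctly that the polytope is empty (Grötschel et al. 1988). By Claim 9(a), the polytope is nonempty when $B\ge\mathrm{OPT}$. We thus stop with $B<2\,\mathrm{OPT}$ and a solution of cost at most $48\Lambda\,\mathrm{OPT}$. □

## 4. Conclusions

Overlaying a constant number of cliques on a graph of constant treewidth makes the LCIP with equal influence hard to approximate within $\log^{2-\epsilon}n$, under the assumption of Theorem 1. It nevertheless remains approximable within $O(\log^2n)$ in quasi-polynomial time and within $O(\log^3n)$ in polynomial time. The algorithms extend to unequal and nonlinear influence when the tie and channel weights are polynomially bounded. The degrees of the polynomials are large, and we make no claim about computational performance.

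Two questions remain open. The first is whether $O(\log^2n)$ can be achieved in polynomial time. Our extra logarithm arises in Claim 7, where an optimal payment may be charged at every level of the decomposition. The second is whether local ties and a growing number of channels can be handled together in polynomial time. Theorem 4 allows the rank to grow, but only when the whole influence matrix has that rank.
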